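\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On the Undecidability of the One-Shot Zero-Error Capacity of Graphs Assisted by Quantum Non-signalling Correlations}
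\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duan and Winter gave the Lov\'asz number $\vartheta(G)$ an operational meaning: among all classical-quantum channels with confusability graph $G$, the least \emph{asymptotic} zero-error capacity assisted by quantum non-signalling correlations is $\log\vartheta(G)$. Lai and Duan then looked for the same meaning in a single channel use. In this paper, we show that the regularization in the Duan--Winter theorem cannot be removed, and that the corresponding \emph{one-shot} minimum is uncomputable. As in that theorem, the channels may have mixed outputs of any finite dimension. From any Turing machine we construct a graph with $\lfloor\vartheta(G)\rfloor=32$ such that one use of the worst channel carries $31$ messages if the machine halts, and $32$ messages otherwise. Thus the asymptotic capacity of a graph is given by one semidefinite program, while no algorithm decides whether its one-shot capacity reaches five bits. The separation from $\vartheta$ uses only stabilizer bases and Kneser graphs. The undecidability also uses $\mathrm{MIP}^*=\mathrm{RE}$.
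\end{abstract}

\section{Introduction}
Zero-error information theory began with Shannon's observation that perfect communication is governed by a graph \cite{Shannon56}. The vertices of the \emph{confusability graph} $G$ of a channel are its inputs, and two inputs are adjacent when the receiver cannot always tell them apart. One use of the channel carries $\alpha(G)$ messages, where $\alpha$ is the independence number, and the growth rate of this number over many uses is the Shannon capacity $\Theta(G)$. Lov\'asz bounded $\Theta(G)$ from above by a number $\vartheta(G)$ \cite{Lov79}, which can be approximated to any precision in polynomial time \cite{GLS81}. The bound is not always tight \cite{Haemers79}, so one would like a communication problem whose answer is exactly $\vartheta(G)$.

Quantum information theory offers several candidates. Shared entanglement can increase the number of zero-error messages \cite{CLMW10}, and the entanglement-assisted capacity still obeys the Lov\'asz bound \cite{Beigi10,DSW13}. However, this capacity has recently been separated from $\vartheta$ as well \cite{EAsep}.

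Non-signalling assistance was brought to the subject by Cubitt \emph{et al.} \cite{CLMW11}, and Duan and Winter extended it to quantum non-signalling correlations (QNSCs) \cite{DW16}. With this resource, one use of a classical-quantum (CQ) channel $\cN$ carries $\lfloor\Upsilon(\cN)\rfloor$ messages, where $\Upsilon(\cN)$ is the value of a semidefinite program (SDP). Duan and Winter proved that
\begin{align}
\min_{\cN}\ \lim_{m\to\infty}\frac1m\log\Upsilon(\cN^{\otimes m})=\log\vartheta(G), \label{eq:DW}
\end{align}
where $\cN$ ranges over the CQ channels with confusability graph $G$. This was the first information-theoretic interpretation of the Lov\'asz number.

It is natural to ask whether the limit in (\ref{eq:DW}) is needed. Lai and Duan \cite{LD17} proved that $\Upsilon(\cN)=\vartheta(G)$ for certain optimal pure-state channels of odd cycles, Paley graphs and other circulant graphs. They found further examples and called for a theory covering general graphs. Duan and Wang \cite{DWang15} showed that a CQ channel reaches its asymptotic capacity in one use if a noiseless bit may be borrowed. Without that bit, a channel with two non-orthogonal pure outputs falls short of its own asymptotic capacity \cite{DW16,DWang15}, but its graph is complete and has $\vartheta=1$. To our knowledge, no channel with $\Upsilon(\cN)<\vartheta(G)$ was known.

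In this article we study the one-shot counterpart of (\ref{eq:DW}),
\begin{align}
\Upsilon(G)=\inf\{\Upsilon(\cN):\ \cN\text{ is a CQ channel with confusability graph }G\}. \label{eq:UpsG}
\end{align}
As in (\ref{eq:DW}), the outputs may be mixed and may have any finite dimension. Thus $\lfloor\Upsilon(G)\rfloor$ is the number of messages that the graph guarantees in one assisted use. We construct a graph with $\lfloor\Upsilon(G)\rfloor<\lfloor\vartheta(G)\rfloor$, and the deficient channel can be taken to attain the minimum in (\ref{eq:DW}) (Corollary \ref{cor:sep}). Moreover, no computable formula can replace $\vartheta$. Our main result (Theorem \ref{thm:main}) is an algorithm that turns a Turing machine into a graph $G$ with $\lfloor\vartheta(G)\rfloor=32$ and
\[
\lfloor\Upsilon(G)\rfloor=\begin{cases}31,&\text{if the machine halts;}\\ 32,&\text{otherwise.}\end{cases}
\]
Regularization is usually the obstacle to computing a capacity. Here it turns an uncomputable quantity into an SDP.

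The closest undecidability results concern entanglement assistance. Like ours, they rest on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. Bhattacharyya, Mehta and Zhao treated one-shot zero-error codes with maximally entangled states and projective measurements \cite{BMZ26}, and Douglas and Mghirbi \cite{DM26} removed this restriction using a theorem of Man\v{c}inska \cite{Man26}. In those problems a code is already an entangled strategy for a game. In ours, the best code for each channel is found by an SDP, and the strategy must be extracted from a channel that has \emph{no} good code. We do this through the dual SDP, whose variable is a Lov\'asz handle that may have negative eigenvalues. Our graphs force the handle to be indefinite, and its null vectors then force the commutation relations that a strategy needs.

The rest of the paper is arranged as follows. Sec.~\ref{sec:Lov} recalls the Lov\'asz number and introduces graphs that act as vertices of fractional weight. Sec.~\ref{sec:QNSC} puts $\Upsilon(G)$ in a form parallel to $\vartheta(G)$. In Sec.~\ref{sec:graphs} we construct our graphs and separate the two quantities. Undecidability is proved in Sec.~\ref{sec:undec}, and Sec.~\ref{sec:discussion} discusses the scope of the results.

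\section{Orthonormal Representations and the Lov\'asz $\vartheta$ Function}\label{sec:Lov}
All graphs are finite, simple and nonempty, and all Hilbert spaces are finite-dimensional. We write $j\perp k$ when the vertices $j,k$ are distinct and \emph{not} adjacent, and we specify a graph by this relation. For a projector $P$, let $\bar P=\I-P$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

\begin{definition}\label{def:OR}
An \emph{orthonormal representation} (OR) of $G$ is a family of projectors $\{P_k\}$, indexed by the vertices, with $P_jP_k=0$ whenever $j\perp k$. The Lov\'asz number is
\begin{align}
\vartheta(G)=\min\{\Tr T:\ \{P_k\}\text{ is an OR of }G,\ T\ge0,\ \Tr TP_k\ge1\text{ for all }k\}. \label{eq:theta}
\end{align}
An OR for which the minimum is attained is called \emph{optimal}.
\end{definition}
Up to normalization, $T$ is the \emph{handle} of the representation. Lov\'asz used operators of rank one, and allowing higher rank gives the same number \cite{DW16,LD17}.

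We will need graphs that imitate one vertex of rational weight $\tau\ge7/2$. Let $D=\lfloor\tau\rfloor+2$. Then $2\tau-D\ge2$, and we write $2\tau-D=N/r$ in lowest terms. Take $D$ \emph{marked} points of weight $1/2$ and $N$ \emph{unmarked} points of weight $1/(2r)$, so that the total weight is $\tau$. The vertices of the graph $J_\tau$ are the sets of points that have weight $1$ and contain a marked point. We set $j\perp k$ when the two sets are disjoint.

\begin{lemma}\label{lem:J}
There are numbers $s_j\ge0$ with $\sum_js_j=\tau$ such that $\sum_js_jP_j\le\I$ for every OR $\{P_j\}$ of $J_\tau$.
\end{lemma}
\begin{proof}
We use an eigenvalue argument of Hoffman--Lov\'asz type. The \emph{type} $x\in\{1,2\}$ of a vertex is its number of marked points. A vertex of type $1$ has $r$ unmarked points, and a vertex of type $2$ has none. Put $\gamma=1/(\tau-1)$ and
\[
m_{x2}=\gamma(D-x)-1,\qquad m_{x1}=1-m_{x2}.
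\]
These numbers lie in $(0,1)$. They define a two-state Markov chain with eigenvalues $1$ and $-\gamma$, and
\begin{align}
\sum_ym_{xy}\,y=\gamma(D-x),\qquad m_{11}=\gamma\,\frac{N-r}{r}. \label{eq:chain}
\end{align}
Define a walk on the vertices: from a vertex of type $x$, choose a type $y$ with probability $m_{xy}$ and move to a uniformly random disjoint vertex of type $y$. The walk is reversible with respect to a distribution $\mu$ that is uniform on each type. Let $M$ be its transition operator on $L^2(\mu)$.

\textbf{Claim:} every eigenvalue of $M$ is at least $-\gamma$.

Given the claim, $\I+(\tau-1)M$ is at least $\tau$ times the projector onto the constant functions. Apply this to the vector-valued function $f(j)=P_j\ket\psi$, for which $\langle f,Mf\rangle=0$. We obtain
\[
\sum_j\mu_j\bra\psi P_j\ket\psi\ge\tau\Big\|\sum_j\mu_jP_j\ket\psi\Big\|^2 .
\]
With $s_j=\tau\mu_j$, the operator $S=\sum_js_jP_j$ therefore satisfies $S\ge S^2$, and so $S\le\I$.

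To prove the claim, split $L^2(\mu)$ into three orthogonal invariant subspaces. The first consists of the functions of the type, where the eigenvalues are $1$ and $-\gamma$.

The second consists of the functions $(f_1,f_2)$ that depend only on the marked points and have mean zero on each type. Averaging a mean-zero function on the $y$-subsets of a $D$-set over those disjoint from a given $x$-subset is an operator of norm $\sqrt{xy/((D-x)(D-y))}$, with respect to the uniform distributions. For $x=y$ this follows from the spectrum of the Kneser graph \cite{Lov79}. For $(x,y)=(2,1)$ the operator sends $f$ to $\{i,j\}\mapsto-(f(i)+f(j))/(D-2)$, which has the stated norm, and the remaining case is its adjoint. For an eigenfunction with eigenvalue $\lambda$, choose $x$ maximizing $\|f_x\|/\sqrt{x(D-x)}$. Then (\ref{eq:chain}) gives
\[
|\lambda|\,\|f_x\|\le\sum_ym_{xy}\frac{y}{D-x}\,\|f_x\|=\gamma\|f_x\|.
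\]

The third consists of the functions supported on type $1$ that have mean zero over the unmarked $r$-subset, for each marked point. The Kneser spectrum bounds the norm of $M$ on this subspace by $m_{11}r/(N-r)=\gamma$.
\end{proof}

\section{One-Shot Communication Assisted by Quantum Non-Signalling Correlations}\label{sec:QNSC}
A QNSC is a bipartite quantum channel, shared by the sender and the receiver, through which neither can signal to the other. Let $\cN:k\mapsto\rho_k$ be a CQ channel, and let $P_k$ project onto the support of $\rho_k$. In its confusability graph, $j\perp k$ if and only if $P_jP_k=0$. One use of $\cN$ with QNSC assistance carries exactly $\lfloor\Upsilon(\cN)\rfloor$ messages without error \cite{DW16}, where
\begin{align}
\Upsilon(\cN)=\max\Big\{\sum_ks_k:\ s_k\ge0,\ \ 0\le R_k\le s_k\bar P_k,\ \ \sum_k(s_kP_k+R_k)=\I\Big\}. \label{eq:SDP}
\end{align}
The dual program is strictly feasible, so
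\begin{align}
\Upsilon(\cN)=\inf\big\{\Tr T:\ \Tr TP_k-\Tr Q_k\bar P_k\ge1,\ \ Q_k\ge0,\ \ Q_k+T\ge0\big\}, \label{eq:dual}
\end{align}
where $T$ is Hermitian. Given $T$ and a projector $P$, let $\nu(P)$ be the trace of the negative part of $\bar PT\bar P$:
\begin{align}
\nu(P)=\max\{-\Tr TR:\ 0\le R\le\bar P\}. \label{eq:nu}
\end{align}
Thus $\nu(P)=0$ means that $T$ is positive semidefinite on the kernel of $P$. Enlarging $P$ cannot increase $\nu(P)$.

\begin{lemma}\label{lem:dual}
For every graph $G$,
\begin{align}
\Upsilon(G)=\inf\{\Tr T:\ \{P_k\}\text{ is an OR of }G,\ T=T^\dagger,\ \Tr TP_k\ge1+\nu(P_k)\text{ for all }k\}. \label{eq:handle}
\end{align}
In particular, $\Upsilon(G)\le\vartheta(G)$.
\end{lemma}
\begin{proof}
Fix a channel. In (\ref{eq:dual}), $0\le R\le\bar P_k$ implies $-\Tr TR\le\Tr Q_kR\le\Tr Q_k\bar P_k$, so $T$ satisfies the constraints of (\ref{eq:handle}). Conversely, if $T$ satisfies these constraints and $(s_k,R_k)$ is feasible in (\ref{eq:SDP}), then
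\[
\Tr T=\sum_k(s_k\Tr TP_k+\Tr TR_k)\ge\sum_ks_k(\Tr TP_k-\nu(P_k))\ge\sum_ks_k .
\]
Finally, an OR may have more orthogonalities than $G$ requires. In that case take its direct sum with the support projectors of a classical channel whose confusability graph is exactly $G$, and replace $T$ by $T\oplus0$.
\end{proof}

\section{Stabilizer Graphs}\label{sec:graphs}
In this section we first describe a finite set of projectors whose orthogonality relations determine their linear and quadratic structure. We then weight these projectors by an indefinite operator, and use the graphs $J_\tau$ to remove the weights.

\subsection{Projectors from Stabilizer Bases}
We work in the space $\mathbb C^{128}$ of seven qubits. A \emph{stabilizer basis} is the joint eigenbasis of a maximal commuting set of Hermitian Pauli operators. Let $\cR_0$ be the finite set of projectors that are diagonal in some stabilizer basis and have rank between $16$ and $32$, inclusive. Let $\cM$ be the real vector space of pairs $X=(X',X'')$ of Hermitian operators on $\mathbb C^{128}$. Products are taken componentwise, and $\one=(\I,\I)$. The elements of $\cR=\cR_0\times\cR_0$ are called \emph{regular}.

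A pair $\cF=(\cF',\cF'')$ of stabilizer bases has $256$ \emph{atoms}, namely $(\proj\phi,0)$ for $\phi\in\cF'$ and $(0,\proj\phi)$ for $\phi\in\cF''$. Each atom is a difference of two regular elements. The elements $(g,0)$ and $(0,g)$, with $g$ a Pauli operator, form a basis of $\cM$, and those diagonal in $\cF$ span the same space as the atoms of $\cF$. Hence $\cR$ spans $\cM$.

Part (a) of the next lemma is a coarse-grained form of the linearity of frame functions on stabilizer states (see, e.g., \cite[App.~E]{Frembs26}). Part (b) uses the Mermin--Peres square \cite{Mermin90,Peres90}.

\begin{lemma}\label{lem:rigid}\leavevmode
\begin{enumerate}[(a)]
\item Every linear relation among $\one$ and the regular elements is a linear combination of the relations of the form $\sum_{P\in C}P=\one$ with $C\subseteq\cR$.
\item Let $\beta$ be a symmetric bilinear form on $\cM$ with $\beta(P,Q)=0$ for all $P,Q\in\cR$ such that $PQ=0$. Then $\beta(X,X)=\beta(X^2,\one)$ for all $X\in\cM$.
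\item Let $W=(\proj a,\proj{a'})$, where $\ket a,\ket{a'}$ are computational basis vectors. The regular elements orthogonal to $W$ span $\{X\in\cM:XW=0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $f:\cR\to\mathbb R$ have the same sum $\kappa$ over every $C\subseteq\cR$ that sums to $\one$. By duality, it suffices to extend $f$ to a linear functional on $\cM$.

Fix $\cF$ and consider only elements diagonal in $\cF$. Let $\omega$ be an atom, and let $P,Q,P+\omega,Q+\omega$ be regular. If $PQ=0$, both components of $\one-P-Q-\omega$ have rank between $64$ and $96$, so it is a sum of three regular elements. Therefore
\[
f(P+\omega)-f(P)=f(Q+\omega)-f(Q).
\]
This also holds when $PQ\ne0$, by comparison with a third element of rank $(16,16)$ orthogonal to $P,Q,\omega$. Call the common difference $\ell_\cF(\omega)$, and extend $\ell_\cF$ linearly. On regular elements, $f-\ell_\cF$ is unchanged by adding or removing an atom, so it is constant. Since $\one$ is a sum of four regular elements and also of five, the constant is $0$, and $\ell_\cF(\one)=\kappa$.

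Next let $\cF_1=(\cF_1',\cF'')$ and $\cF_2=(\cF_2',\cF'')$, where $\cF_1',\cF_2'$ both diagonalize a Pauli operator $g\ne\pm\I$ with eigenprojectors $\Pi_\pm$. Let $Q$ be a projector diagonal in $\cF''$ of rank between $48$ and $80$. Then $(\Pi_\pm,Q)$ is a sum of three regular elements diagonal in $\cF_1$, and its complement is a sum of three diagonal in $\cF_2$. Hence $\ell_{\cF_1}(\Pi_\pm,Q)=\ell_{\cF_2}(\Pi_\pm,Q)$. By varying $Q$, the two functionals agree on every diagonal $(0,Y)$, and then on $(g,0)$ and $(\I,0)$.

For any two stabilizer bases, some third one shares a nontrivial Pauli operator with each of them. Thus $\ell_\cF(0,Y)$ and $\ell_\cF(\I,0)$ do not depend on $\cF'$. The same arguments apply with the components exchanged. It follows that $\ell_\cF(g,0)$ and $\ell_\cF(0,g)$ depend only on the Pauli operator $g$, whenever they are defined. These values give the required functional.

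(b) Let $\Pi$ be a projector of rank $(64,64)$ that is diagonal in both $\cF_1$ and $\cF_2$. An atom $\omega_1\le\Pi$ of $\cF_1$ is a difference of regular elements below $\Pi$, and similarly for an atom $\omega_2\le\one-\Pi$ of $\cF_2$. Hence
\begin{align}
\beta(\omega_1,\omega_2)=0. \label{eq:atoms}
\end{align}
Taking $\cF_1=\cF_2$, we get $\beta(X,Y)=\beta(XY,\one)$ whenever $X,Y$ are diagonal in a common $\cF$. This covers all pairs from the Pauli basis, except anticommuting $g,h$ in the same component. It remains to show that $\beta(g,h)=0$ for these, where we omit the zero component.

Let $k\ne\pm\I$ be a Pauli operator commuting with $g$ and $h$, with eigenprojectors $\Pi_\pm$. By (\ref{eq:atoms}), $\beta(g\Pi_\pm,h\Pi_\mp)=0$, and so $\beta(g,h)=\beta(gk,hk)$. After a Clifford conjugation we may assume $g=\sX_1$ and $h=\sZ_1$. Taking $k=\sX_2$, $\sY_1\sZ_2$ and $\sY_2$ in turn gives
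\[
\beta(\sX_1,\sZ_1)=\beta(\sX_1\sX_2,\sZ_1\sX_2)=\beta(\sZ_1\sY_2,-\sX_1\sY_2)=-\beta(\sZ_1,\sX_1).
\]
Since $\beta$ is symmetric, this number is $0$.

(c) The projectors onto $\ket j$, $\ket j+\ket l$ and $\ket j+\mathrm i\ket l$, for distinct $j,l\ne a$, span the Hermitian operators that annihilate $\ket a$. After normalization, each of these vectors lies in a stabilizer basis in which at most two vectors overlap $\ket a$. Indeed, up to an affine relabelling of $\mathbb F_2^7$, one may use the eigenbasis of $\sZ_2,\dots,\sZ_7$ and one of $\sZ_1,\sX_1,\sY_1$. The corresponding atom is therefore a difference of two regular elements orthogonal to $W$. The second component is treated in the same way.
\end{proof}

\subsection{An Indefinite Handle}
Let $\ket1,\ket2,\ket3$ be three computational basis vectors, and let $\ket z$ be a unit vector orthogonal to them. Write a general vector as $\ket x=\sum_{a=1}^3x_a\ket a+x_z\ket z+\ket{x_\perp}$, with $\ket{x_\perp}$ orthogonal to all four. For parameters $b,\epsilon>0$, define the Hermitian operator $T_0$ by
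\begin{align}
\bra xT_0\ket x=\sum_{a=1}^3|x_a+bx_z|^2-b^2|x_z|^2+c\,\|x_\perp\|^2,\qquad c=\frac{29-2b^2-\epsilon}{124}. \label{eq:T0}
\end{align}
Its trace is $3+2b^2+124c=32-\epsilon$.

\begin{lemma}\label{lem:T0}
There are a rational unit vector $\ket z$ and a rational $b\in(0,1/4]$ such that the following hold for all sufficiently small $\epsilon$.
\begin{enumerate}[(a)]
\item $7/2\le\Tr T_0P<10$ for every $P\in\cR_0$.
\item The range of every $P\in\cR_0$ contains $11$ orthonormal vectors $\ket u$ such that $\bra uT_0\ket u\le1/2$ and $T_0$ is positive semidefinite on $\ket u^\perp$.
\item For $a=1,2,3$, we have $\bra aT_0\ket a=1$, and $T_0$ is positive semidefinite on $\ket a^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the range of each $P\in\cR_0$, choose $11$ orthonormal vectors orthogonal to $\ket1,\ket2,\ket3$. Rational points are dense on a real unit sphere, so we can choose a rational $\ket z$ that is orthogonal to none of these finitely many vectors $\ket u$. Take $b$ and $\epsilon$ so small that $1/5<c<1/4$ and $5b^2\le|\braket uz|^2$ for all of them. If $\braket ux=0$, then $\|x_\perp\|\ge|\braket uz|\,|x_z|$, so (\ref{eq:T0}) is nonnegative. Also $\bra uT_0\ket u\le\max\{2b^2,c\}$. This proves (b).

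At $b=\epsilon=0$, the eigenvalues of $T_0$ are $1,1,1,0$ and $124$ copies of $c=29/124$. Then $\Tr T_0P$ lies in $[15c,3+29c]\subset(7/2,10)$, and (a) follows by continuity after decreasing $b$ and $\epsilon$. For (c), if $x_a=0$ then the $a$-th square in (\ref{eq:T0}) cancels the negative term.
\end{proof}

We fix $\ket z$ and $b$ from now on. We will use the vectors
\[
\ket{v_0}=\ket z-b(\ket1+\ket2+\ket3),\qquad \ket{v_a}=\ket{v_0}+b\ket a\quad(a=1,2),
\]
and the projector $E$ onto $\ket1-\ket2$. For $a=1,2$ they satisfy
\begin{align}
\bra{v_0}T_0\ket{v_0}=-b^2,\qquad \bra{v_a}T_0\ket{v_a}=0,\qquad \braket a{v_a}=0,\qquad \Tr T_0E=1. \label{eq:null}
\end{align}
The two elements $W_a=(\proj a,\proj3)$ of $\cM$, for $a=1,2$, are called \emph{special}. A \emph{context} is a set of regular or special elements that sums to $\one$. By counting ranks, a context has at most eight members, and at least four of them are regular. Every regular or special element belongs to a context.

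\subsection{Graphs Defined by Packing Problems}
Our graphs encode the following problem. Its exact version asks for a projective representation in the sense of Man\v{c}inska and Roberson \cite{MR16}.

\begin{definition}
Let $\Gamma$ be a graph and $q$ a positive integer. A \emph{$q$-packing} of $\Gamma$ is an OR $\{A_i\}$ on a space $\cK$ with $\Tr A_i=\dim\cK/q$ for all $i$. A \emph{$\delta$-approximate $q$-packing} consists of projectors $\Pi_i$ and a density operator $\sigma$ such that
\[
\|\Pi_i\sigma-\sigma\Pi_i\|_1\le\delta\quad\text{and}\quad|\Tr\sigma\Pi_i-1/q|\le\delta\quad\text{for all }i,\qquad
\|\Pi_j\Pi_i\sigma\|_1\le\delta\quad\text{for }i\perp j.
\]
\end{definition}

Given $\Gamma$, an integer $q\ge100$ and a small rational $\epsilon>0$, define a linear functional on $\cM$ by
\[
t(X)=\tfrac1q\Tr T_0X'+\big(1-\tfrac1q\big)\Tr T_0X''.
\]
It takes rational values in $[7/2,10)$ on $\cR$. Moreover, $t(W_a)=1$ and $t(\one)=32-\epsilon$. Fix projectors $K,K'$ of rank $16$ such that $K,K',E$ are mutually orthogonal and diagonal in one stabilizer basis. The graph $G(\Gamma,q,\epsilon)$ is built in three steps.
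\begin{enumerate}[1)]
\item For each vertex $i$ of $\Gamma$ and each regular or special $P$, take a \emph{node} $v=(i,P)$ of weight $t_v=t(P)$. If $P'=P''$, identify the nodes $(i,P)$ for all $i$.
\item Declare $(i,P)\perp(i,Q)$ whenever $PQ=0$. For each ordered pair $i\perp j$ in $\Gamma$, also declare
\begin{align}
\big(i,(K+E,K)\big)\perp\big(j,(K'+E,K')\big). \label{eq:link}
\end{align}
\item Replace each regular node $v$ by a copy of $J_{t_v}$, and keep each special node as a single vertex. Vertices from distinct nodes $u,v$ are related by $\perp$ exactly when $u\perp v$.
\end{enumerate}
The data $\cR,\ket z,b,K,K'$ are fixed, so $G(\Gamma,q,\epsilon)$ can be computed from $(\Gamma,q,\epsilon)$.

\begin{theorem}\label{thm:graph}
There are absolute constants $\epsilon_0,C_0>0$ with the following property. For every $\Gamma$, every integer $q\ge100$ and every rational $\epsilon\in(0,\epsilon_0]$, the graph $G=G(\Gamma,q,\epsilon)$ satisfies:
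\begin{enumerate}[(a)]
\item $32\le\vartheta(G)<33$ and $\Upsilon(G)\ge32-\epsilon$;
\item if $\Gamma$ has a $q$-packing, then $\Upsilon(G)=32-\epsilon$;
\item if $\Upsilon(G)<32$, then $\Gamma$ has a $C_0\epsilon^{1/8}$-approximate $q$-packing.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: upper bounds.}
Let $\{A_i\}$ be a $q$-packing on $\cK$. On $\mathbb C^{128}\otimes\cK\otimes\mathbb C^n$, with $n$ large, put
\[
T=\frac{T_0\otimes\I\otimes\I}{n\dim\cK},\qquad P_v=(P'\otimes A_i+P''\otimes\bar A_i)\otimes\I\quad\text{for }v=(i,P).
\]
This respects the identifications of nodes. It also respects $\perp$, since the product of the two projectors in (\ref{eq:link}) is $E\otimes A_iA_j\otimes\I=0$. Call $\Tr TQ$ the weight of a projector $Q$. Then $P_v$ has weight $t_v$. For special $v$, Lemma \ref{lem:T0}(c) gives $\nu(P_v)=0$.

Let $v=(i,P)$ be regular. The graph $J_{t_v}$ has $D\le11$ marked points. Take $D$ vectors $\ket{u_l'}$ for $P'$ and $D$ vectors $\ket{u_l''}$ for $P''$ from Lemma \ref{lem:T0}(b). The projectors
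\[
B_l=(\proj{u_l'}\otimes A_i+\proj{u_l''}\otimes\bar A_i)\otimes\I\le P_v
\]
are mutually orthogonal, have weight at most $1/2$, and satisfy $\nu(B_l)=0$. The remainder $P_v-\sum_lB_l$ has positive weight. Using diagonal projectors on $\mathbb C^n$, we can divide it in any prescribed proportions, with an error that tends to $0$ as $n\to\infty$. We thus split $P_v$ into orthogonal projectors, one for each point in the definition of $J_{t_v}$, such that their weights tend to the weights of the points and the $l$-th marked point contains $B_l$.

Assign to each vertex of $J_{t_v}$ the sum of the projectors of its points. This gives an OR of $G$ in which every projector has $\nu=0$ and weight $1+o(1)$. After rescaling $T$, Lemma \ref{lem:dual} yields $\Upsilon(G)\le32-\epsilon$.

For arbitrary $\Gamma$, take instead $\cK=\mathbb C$ and all $A_i=0$, and replace $T_0$ by $1.02\,(T_0+b^2\proj z)\ge0$. Since $q\ge100$, Lemma \ref{lem:T0} gives $t(P)\le1.02\Tr T_0P''$, so each $P_v$ has weight at least $t_v$. Divide each regular $P_v$ in proportion to the weights of the points. Then (\ref{eq:theta}) gives $\vartheta(G)\le1.02\,(32+b^2)<33$.

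\emph{Step 2: the contexts are nearly tight.}
Let an OR of $G$ and a Hermitian $T$ be feasible in (\ref{eq:handle}). For a node $v$, let $P_v$ now project onto the sum of the ranges of the projectors $P_{v,j}$ of its vertices, and put $\nu_v=\nu(P_v)$. Then $P_uP_v=0$ for $u\perp v$. Define $\Delta_v=P_v-\sum_js_jP_{v,j}$ with the numbers of Lemma \ref{lem:J} if $v$ is regular, and $\Delta_v=0$ if $v$ is special. Since $\nu(P_{v,j})\ge\nu_v$, we have
\[
0\le\Delta_v\le P_v,\qquad \Tr T(P_v-\Delta_v)\ge t_v(1+\nu_v).
\]
Fix $i$, regard a context $C$ as a set of nodes $(i,P)$, and put $\Delta_C=\I-\sum_{v\in C}P_v$. For distinct regular $u,u'\in C$ we have $\Delta_u\le\bar P_{u'}$ and $\Delta_C+\sum_{v\in C\setminus\{u\}}\Delta_v\le\bar P_u$. By (\ref{eq:nu}),
\begin{align}
\Tr T\ \ge\ \sum_{v\in C}t_v(1+\nu_v)-\nu_u-\nu_{u'}\ \ge\ 32-\epsilon+\sum_{v\in C}\nu_v . \label{eq:context}
\end{align}
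Hence $\Upsilon(G)\ge32-\epsilon$, which with Step 1 proves (b).

For the rest of the proof assume $\Tr T<32$. The constants in $O(\cdot)$ depend only on the fixed data. In particular, they do not depend on $\Gamma,q,\epsilon$ or the dimension. By (\ref{eq:context}), $\nu_v\le\epsilon$ for every node. So $\Tr TP_v\ge t_v-\epsilon$ and $\Tr T\Delta_C\ge-\epsilon$. Over a context these terms add up to less than $32$, and therefore
\begin{align}
\Tr TP_v=t_v+O(\epsilon),\qquad \Tr T\Delta_C=O(\epsilon). \label{eq:weights}
\end{align}
It follows that $\bar P_vT\bar P_v=\rho_v-\rho_v'$ with $\rho_v,\rho_v'\ge0$, $\Tr\rho_v=O(1)$ and $\Tr\rho_v'\le\epsilon$. Any two summands of $\I=\Delta_C+\sum_{v\in C}P_v$ lie below a common $\bar P_u$, so $\|T\|_1=O(1)$.

Let $H=H\bar P_v$ be Hermitian with $\|H\|=O(1)$, and let $\epsilon\le\eta\le1$. The Cauchy--Schwarz inequality $\|H\rho_v\|_1^2\le\Tr(H\rho_vH)\Tr\rho_v$ shows that
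\begin{align}
\Tr HTH=O(\eta)\quad\Longrightarrow\quad\|HT\bar P_v\|_1=O(\sqrt\eta). \label{eq:CS}
\end{align}
Apply this to $H=\Delta_C$. Since $\Delta_CT=\Delta_CT\bar P_u+\Delta_CT\bar P_{u'}P_u$, we get
\begin{align}
\|\Delta_CT\|_1=O(\sqrt\epsilon). \label{eq:tight}
\end{align}

\emph{Step 3: linear and quadratic relations.}
Write $[P]_i$ for the projector of the node $(i,P)$. Fix a basis of $\cM$ consisting of regular elements, and let $\pi_i$ be the linear map that sends each basis element $P$ to $[P]_i$. Lemma \ref{lem:rigid}(a) and (\ref{eq:tight}) give
\begin{align}
\|(\pi_i(P)-[P]_i)T\|_1=O(\sqrt\epsilon)\quad(P\in\cR),\qquad\|(\pi_i(\one)-\I)T\|_1=O(\sqrt\epsilon). \label{eq:linear}
\end{align}
Let $S$ be any Hermitian operator of the form $TL$ with $\|L\|=O(1)$. Then (\ref{eq:linear}) holds with $S$ in place of $T$. Consequently, the symmetric form $\beta(X,Y)=\operatorname{Re}\Tr\pi_i(X)S\pi_i(Y)$ is $O(\sqrt\epsilon)$ on orthogonal pairs of regular elements. Lemma \ref{lem:rigid}(b) says that $\beta(X,X)-\beta(X^2,\one)$ is a linear combination of these values, with coefficients that depend only on $X$. Hence, for each fixed $X\in\cM$,
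\begin{align}
\Tr\pi_i(X)S\pi_i(X)=\Tr S\pi_i(X^2)+O(\sqrt\epsilon). \label{eq:quadS}
\end{align}
For $S=T$, (\ref{eq:weights}) turns this into
\begin{align}
\Tr\pi_i(X)T\pi_i(X)=t(X^2)+O(\sqrt\epsilon). \label{eq:quadT}
\end{align}
Take $X=(\proj{v_0},\proj{v_0})$. By (\ref{eq:null}), the right side is $-b^2\|v_0\|^2+O(\sqrt\epsilon)$, which is negative if $\epsilon_0$ is small. So $T$ is not positive semidefinite. By (\ref{eq:theta}) we obtain $\vartheta(G)\ge32$, which completes (a).

\emph{Step 4: the null vectors remove an off-diagonal block.}
We show that
\begin{align}
\|\pi_i(E,0)\,T\,\pi_i(0,E)\|_1=O(\epsilon^{1/8}). \label{eq:block}
\end{align}
For $a=1,2$, put $Z_a=(\proj{v_a},0)$. Both $Z_a$ and $(0,E)$ are orthogonal to $W_a$. By Lemma \ref{lem:rigid}(c), they are fixed real combinations of regular elements orthogonal to $W_a$. Let $H$ and $H'$ be the same combinations of the projectors $[P]_i$. Both are supported in the kernel of $[W_a]_i$, and by (\ref{eq:linear}) they act on $T$ as $\pi_i(Z_a)$ and $\pi_i(0,E)$ do, up to $O(\sqrt\epsilon)$. Now $t(Z_a^2)=0$ by (\ref{eq:null}), so (\ref{eq:quadT}) gives $\Tr HTH=O(\sqrt\epsilon)$. By (\ref{eq:CS}), $\|HTH'\|_1=O(\epsilon^{1/4})$. Thus
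\[
\|\pi_i(Z_a)\,T\,\pi_i(0,E)\|_1=O(\epsilon^{1/4}),\qquad a=1,2.
\]
Take a polar decomposition $T\pi_i(0,E)=SU$ with $S\ge0$ and $U$ unitary. Then $\|\pi_i(Z_a)S\|_1=O(\epsilon^{1/4})$, and (\ref{eq:quadS}) applies to $S=T\pi_i(0,E)U^\dagger$. Since $\ket{v_1}-\ket{v_2}=b(\ket1-\ket2)$, we have
\[
Z_1+Z_2=b^2(E,0)+Y^2,\qquad\text{where }Y=\big(\tfrac12\proj{v_1+v_2},0\big)^{1/2}.
\]
Therefore
\[
b^2\Tr\pi_i(E,0)S\pi_i(E,0)+\Tr\pi_i(Y)S\pi_i(Y)=\Tr S\pi_i(Z_1+Z_2)+O(\sqrt\epsilon)=O(\epsilon^{1/4}).
\]
Both terms on the left are nonnegative. By Cauchy--Schwarz, $\|\pi_i(E,0)S\|_1=O(\epsilon^{1/8})$, which is (\ref{eq:block}).

\emph{Step 5: the approximate packing.}
Let $\approx$ denote equality up to $O(\epsilon^{1/8})$ in trace norm, and omit the index $i$ on identified nodes. Define
\begin{align*}
F&=[K+E,K+E]-[K,K], & F_i&=[K+E,K]_i-[K,K],\\
F_i'&=[K'+E,K']_i-[K',K'], & F_i''&=[K',K'+E]_i-[K',K'].
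\end{align*}
By (\ref{eq:linear}),
\[
F_iT\approx F_i'T\approx\pi_i(E,0)T,\qquad F_i''T\approx\pi_i(0,E)T,\qquad FT\approx F_iT+F_i''T.
\]
The operator $F$ is supported in the kernel of $[K',K']$, so $FTF$ is within $O(\epsilon)$ of a positive semidefinite operator. By (\ref{eq:quadT}), its trace is $t(E,E)+O(\sqrt\epsilon)=1+O(\sqrt\epsilon)$. For small $\epsilon_0$ there is thus a density operator $\sigma\approx FTF$. It does not depend on $i$.

Let $\Pi_i$ project onto the sum of the ranges of $[K+E,K]_i$ and $[K,K]$. The relations between the nodes give, exactly,
\[
\Pi_iF_i=F_i,\qquad\Pi_iF_i''=0,\qquad\Pi_jF_i'=0\quad\text{for }i\perp j,
\]
where the last one uses (\ref{eq:link}). With (\ref{eq:block}) we find
\[
\Pi_i\sigma\approx F_iTF\approx F_iTF_i+F_iTF_i''\approx F_iTF_i .
\]
The last operator is Hermitian, so $\Pi_i\sigma\approx\sigma\Pi_i$. By (\ref{eq:quadT}), its trace is $t(E,0)+O(\sqrt\epsilon)=1/q+O(\sqrt\epsilon)$. Finally, $\Pi_j\Pi_i\sigma\approx\Pi_jF_i'TF=0$ for $i\perp j$. This proves (c).
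\end{proof}

We may take $\epsilon_0<1$ and $C_0$ rational. The simplest packing problem already shows that the limit in (\ref{eq:DW}) is needed.

\begin{corollary}\label{cor:sep}
There are a graph $G$ with $\vartheta(G)\ge32$ and a mixed-state CQ channel $\cN$ with confusability graph $G$, whose supports form an optimal OR, such that $\lfloor\Upsilon(\cN)\rfloor=31$. This channel attains the minimum in (\ref{eq:DW}).
\end{corollary}
\begin{proof}
Let $\Gamma$ have one vertex and let $q=100$. A $q$-packing exists, so Theorem \ref{thm:graph} gives a channel with $\Upsilon<32$. Take the direct sum of its OR with an optimal OR. The sum is optimal, and by the proof of Lemma \ref{lem:dual} it still has $31\le\Upsilon<32$. Tensor powers of an optimal handle give $\Upsilon(\cN^{\otimes m})\le\vartheta(G)^m$, which proves the last assertion.
\end{proof}

\section{Undecidability of the One-Shot Capacity}\label{sec:undec}
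In this section we encode nonlocal games as packing problems and then derive the main theorem.

\subsection{Packings from Nonlocal Games}
In a nonlocal game, two players receive questions $x$ and $y$, drawn from disjoint finite sets, and return answers $a,a'\in\mathbb Z_k$. By adding answers that are always rejected, we may assume $k\ge51$. Call $(x,y,a,a')$ \emph{losing} if $(x,y)$ is asked with positive probability and $(a,a')$ is then rejected. A projective strategy with shared state $\ket\psi\in\cK\otimes\cK$ is \emph{consistent} if $(M\otimes\I)\ket\psi=(\I\otimes M)\ket\psi$ for each measurement projector $M$ of either player.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen {\cite[Secs.~1.2 and 12]{JNVWY}}]\label{thm:MIP}
There is an algorithm that maps a Turing machine to a nonlocal game with the following property. If the machine halts on the empty input, some finite-dimensional, projective and consistent strategy wins with probability $1$. Otherwise, every finite-dimensional strategy wins with probability at most $1/2$.
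\end{theorem}

Consistency implies that the measurement projectors commute with the reduced state of $\ket\psi$. Restricting them to its support, we obtain in the halting case projective measurements $\{M^x_a\}_a$ and $\{M^y_{a'}\}_{a'}$ on one space $\cK$ with
\begin{align}
M^x_aM^y_{a'}=0\quad\text{for every losing }(x,y,a,a'). \label{eq:perfect}
\end{align}

Reductions from games to projective packings appear in \cite{MRV16}. We need a variant in which all traces are prescribed. Let $q=2k-1$. The graph $\Gamma$ of the game has the vertices $(x,a)$, $(y,a')$ and the integers $l$ with $|l|<k$. We declare $(x,a)\perp(y,a')$ for losing tuples. We also declare the members of each of the following $q$-element sets to be pairwise related by $\perp$:
\begin{align}
\{l:|l|<k\},\qquad\{(x,a):a\in\mathbb Z_k\}\cup\{l<0\},\qquad\{(y,a'):a'\in\mathbb Z_k\}\cup\{l>0\}. \label{eq:sets}
\end{align}

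\begin{lemma}\label{lem:game}
If (\ref{eq:perfect}) holds, then $\Gamma$ has a $q$-packing. Conversely, there is a rational $\delta>0$, computable from $k$, such that a $\delta$-approximate $q$-packing of $\Gamma$ yields a finite-dimensional strategy that wins with probability greater than $1/2$.
\end{lemma}
\begin{proof}
Let $\mathbb C^q$ have the basis $\{\ket l:|l|<k\}$. Given (\ref{eq:perfect}), a $q$-packing on $\cK\otimes\mathbb C^q$ is
\[
A_l=\I\otimes\proj l,\qquad A_{xa}=\sum_{l=0}^{k-1}M^x_{a+l}\otimes\proj l,\qquad A_{ya'}=\sum_{l=0}^{k-1}M^y_{a'+l}\otimes\proj{-l}.
\]

Conversely, let $(\{\Pi_i\},\sigma)$ be a $\delta$-approximate packing with $\delta\le1/(2q)$, and put $\Psi=\sqrt\sigma$. As is usual for almost tracial states (see, e.g., \cite{Vidick22}), we apply the Powers--St{\o}rmer inequality $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$ \cite{PS70}. With $\rho=(2\Pi_i-\I)\sigma(2\Pi_i-\I)$ it gives
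\begin{align}
\|\Pi_i\Psi-\Psi\Pi_i\|_2\le\sqrt\delta. \label{eq:PS}
\end{align}
For the polynomials in the $\Pi_i$ that occur below, write $X\simeq Y$ if $\|(X-Y)\Psi\|_2=O_k(\sqrt\delta)$, with a constant computable from $k$. By (\ref{eq:PS}), this relation is preserved under multiplication by $\Pi_i$ on either side.

For $i\perp j$ we have $\|\Pi_j\Pi_i\Psi\|_2^2\le\delta$, so $\Pi_j\Pi_i\simeq0$. For each set $C$ in (\ref{eq:sets}),
\[
\Big\|\Big(\I-\sum_{i\in C}\Pi_i\Big)\Psi\Big\|_2^2=1-\sum_{i\in C}\Tr\sigma\Pi_i+\sum_{i\ne j\in C}\Tr\sigma\Pi_j\Pi_i\le q^2\delta,
\]
so $\sum_{i\in C}\Pi_i\simeq\I$. It follows that
\begin{align}
\sum_a\Pi_{xa}\Pi_0\simeq\Pi_0\simeq\sum_{a'}\Pi_0\Pi_{ya'}, \label{eq:complete}
\end{align}
and that, for every losing tuple,
\begin{align}
\Pi_{xa}\Pi_0\Pi_{ya'}\simeq\Pi_{xa}\Pi_{ya'}-\sum_{l\ne0}\Pi_{xa}\Pi_l\Pi_{ya'}\simeq0. \label{eq:lose}
\end{align}

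Let the players share the normalized vector with coefficient matrix $\Pi_0\Psi$. Here $\|\Pi_0\Psi\|_2^2\ge1/(2q)$. On question $x$, the first player tests $\Pi_{x0},\Pi_{x1},\dots$ in turn and answers with the first test that succeeds. The Kraus operators are
\[
L_{xa}=\Pi_{xa}\bar\Pi_{x,a-1}\cdots\bar\Pi_{x0}\simeq\Pi_{xa},\qquad L_{x*}=\bar\Pi_{x,k-1}\cdots\bar\Pi_{x0}\simeq\I-\sum_a\Pi_{xa},
\]
where $*$ means that every test fails, in which case any answer is given. The same estimates hold for the adjoints. The second player uses the complex conjugates of the analogous operators $L_{ya'}$. The outcome $(a,a')$ has probability $\|L_{xa}\Pi_0\Psi L_{ya'}^\dagger\|_2^2/\|\Pi_0\Psi\|_2^2$. Move $\Psi$ to the right using (\ref{eq:PS}). By (\ref{eq:complete}) and (\ref{eq:lose}), this probability is $O_k(\delta)$ if either outcome is $*$ or the tuple is losing. The players therefore lose with probability $O_k(\delta)$, which is less than $1/2$ for a computable choice of $\delta$.
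\end{proof}

\subsection{Reduction from the Halting Problem}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is an algorithm that maps a Turing machine to a graph $G$ with $\lfloor\vartheta(G)\rfloor=32$ such that $\lfloor\Upsilon(G)\rfloor=31$ if the machine halts on the empty input, and $\lfloor\Upsilon(G)\rfloor=32$ otherwise. The set of graphs with $\Upsilon(G)<32$ is RE-complete.
\end{theorem}
\begin{proof}
Compute the game of Theorem \ref{thm:MIP}, and then $\Gamma,q,\delta$ as in Lemma \ref{lem:game}. Let $\epsilon=\min\{\epsilon_0,(\delta/C_0)^8\}$ and $G=G(\Gamma,q,\epsilon)$. By Theorem \ref{thm:graph}(a), $\lfloor\vartheta(G)\rfloor=32$.

If the machine halts, then $\Gamma$ has a $q$-packing, and $\Upsilon(G)=32-\epsilon$ by Theorem \ref{thm:graph}(b). If it does not halt, then $\Gamma$ has no $\delta$-approximate $q$-packing. Theorem \ref{thm:graph}(c) then gives $32\le\Upsilon(G)\le\vartheta(G)<33$.

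It remains to see that the set is recursively enumerable. In each fixed dimension, the existence of an OR together with a solution of (\ref{eq:dual}) with $\Tr T<32$ is a first-order statement over the real numbers, so it is decidable by Tarski's theorem. One can test the dimensions one after another.
\end{proof}

\begin{corollary}\leavevmode
\begin{enumerate}[(a)]
\item It is undecidable whether a given graph satisfies $\lfloor\Upsilon(G)\rfloor=\lfloor\vartheta(G)\rfloor$.
\item No algorithm, given $G$ and a rational $\eta>0$, approximates $\Upsilon(G)$ to within $\eta$.
\item The least output dimension of a channel with confusability graph $G$ and $\lfloor\Upsilon(\cN)\rfloor=\lfloor\Upsilon(G)\rfloor$ is not bounded by any computable function of the number of vertices.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate. For (b), take $\eta=\epsilon/3$ in the proof above. For (c), a computable bound would make the search over dimensions finite.
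\end{proof}

\textbf{Remark:} The gap $\epsilon$ depends only on the number of answers and the soundness constant of the game. A version of Theorem \ref{thm:MIP} with bounded answer sets (cf.\ \cite{Dong23}) would therefore give a gap independent of the machine. We have not needed this.

\section{Discussion}\label{sec:discussion}
We have shown that the Duan--Winter interpretation of the Lov\'asz number fails for a single channel use, and that the quantity which takes its place is uncomputable. By (\ref{eq:theta}) and (\ref{eq:handle}), the only difference between the two is that the one-shot handle may be indefinite.

This difference disappears under the slightest activation, in agreement with \cite{DWang15}. Let $G^+$ be $G$ with one isolated vertex $*$ added, and take any channel with confusability graph $G^+$. By (\ref{eq:theta}) and SDP duality, there are $s_k\ge0$ on the vertices of $G$ with $\sum_ks_k=\vartheta(G)$ and $S=\sum_ks_kP_k\le\bar P_*$. Setting $s_*=1$, $R_*=\bar P_*-S$ and all other $R_k=0$ gives a feasible point of (\ref{eq:SDP}). Since $\vartheta(G^+)=\vartheta(G)+1$, we get
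\[
\Upsilon(G^+)=\vartheta(G)+1\qquad\text{for every graph }G.
\]
For the graphs of Theorem \ref{thm:main}, one extra noiseless input letter always brings the number of messages to $33$. It is undecidable whether that letter has gained one message or two.

The deficient channels constructed here have mixed outputs. Our results make no claim about the infimum in (\ref{eq:UpsG}) restricted to pure-state channels, which are the channels analyzed in \cite{LD17}. We have also not tried to minimize the threshold $32$ or the size of the graphs, which is very large. The threshold $2$ is decidable, since $\Upsilon(G)\ge2$ exactly when $G$ is not complete. It would be interesting to know whether three messages already give an undecidable problem, and to find a small or vertex-transitive graph with $\Upsilon(G)<\vartheta(G)$.

\end{document}
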